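# What One Demonstrated Step Reveals: Near-Minimax Regret under Unobserved Heterogeneity for Finite Classes of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with reward-free demonstrations in which each expert acted in its own unrecorded context. Both rewards and transitions may depend on the context. We assume a known finite class $\mathcal C$ of Markov decision processes (MDPs) with returns in $[0,1]$ and a known expert policy for each. We impose no structure on the dynamics and no bound on the number of states or actions.

We show that worst-case regret against the expert is governed by how much a *single* demonstrated state-action pair reveals about the context. Let $\eta(C)$ be the expected number of steps in a demonstration that, seen alone, multiply the probability of its context by more than $C$. Given enough demonstrations, a modified posterior sampling algorithm has regret $O\big(\sqrt{HCT\log|\mathcal C|}+T\eta(C)\big)$ over $T$ episodes of length $H$. For every prescribed upper bound on $\eta$ over $C\ge12$, the best such guarantee is minimax optimal within a factor $O(\sqrt{\log (HT)})$, provided $H\ge3$ and the allowed $\log|\mathcal C|$ is at least $2\log(2HT)$. We also determine the cost of not knowing the distribution of contexts. When the experts' occupancy measures lie below a common measure of bounded mass, an oracle with the true prior has regret of order at most $\sqrt T$. The optimal order from demonstrations alone is $T^{2/3}$. Both statements hold up to factors of $\log|\mathcal C|$.

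## 1 Introduction

Demonstrations are a standard remedy for the cost of exploration in reinforcement learning (RL). The usual explanation is coverage: the data visit the states that the learner's optimal policy will visit. This explanation is incomplete when the demonstrations come from other tasks. Consider treatment records in which each physician responded to a patient trait that was never written down. The trait changes both the best action and its effect. For a new patient, an action copied from the records may lead somewhere that no record describes.

Balazadeh et al. [1] formalized this as decision-making under unobserved heterogeneity. Their algorithm, ExPerior, fits a maximum-entropy prior to the demonstrations and then runs posterior sampling. In their bandit experiments, it performed nearly as well as an oracle with the true prior, and its regret grew about linearly with the entropy of the optimal action. Their regret theorem concerns a different algorithm and covers multi-armed bandits. They left open both a regret analysis for MDPs and the treatment of context-dependent transitions.

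We ask which property of heterogeneous experts makes a new task learnable. The number of expert types is a poor answer, since it can be exponential in the horizon. So can the number of distinct demonstrated action sequences. We show that it is enough for each *individual step* to say little about the context, even if a whole trajectory identifies it. No condition is needed on what happens when one context's policy runs in another context's MDP.

**Contributions.** All results assume a known finite class $\mathcal C$ containing every possible task, known expert policies, and returns in $[0,1]$. Let $L\ge\log|\mathcal C|$.

- **A regret bound without structural assumptions (Theorem 3).** With $N$ demonstrations and any input $C\ge1$, our algorithm has regret against the expert of order
$$\sqrt{HCTL}+T\eta(C)+THCL\log (N)/N .$$
- **A matching lower bound (Theorem 4).** For $H\geq 3$, $L\ge 2\log(2HT)$ and every bound on $\eta$ over $C\geq12$, the first two terms give the minimax regret within a factor $O(\sqrt{\log(HT)})$. The third term is necessary up to $H$ and logarithms (Proposition 5).
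- **The gap to the oracle (Theorem 6).** If the experts' occupancies have a common upper bound of bounded mass, exact posterior sampling has regret $O(\sqrt{TL})$. The optimal exponent of $T$ from demonstrations is $2/3$, even with infinitely many of them.
- **An entropy law (Corollary 7).** Suppose the mutual informations between the context and the single steps sum to at most $I$. For fixed $H$ and $I$, unlimited demonstrations, and $2\log T\le L\le T^{o(1)}$, the worst-case regret is $(1+o(1))\,IT/\log T$.

The results are statistical. We do not claim computational efficiency.

## 2 Related Work

Hao et al. [2, 3] analyze posterior sampling with demonstrations from the learner's own task. Hybrid RL [4] likewise uses offline data from the target MDP. For bandits with a known prior, regret bounds in terms of the Shannon or Tsallis entropy of the optimal action appear in [5, 6]. Goo and Hong [7] analyze posterior sampling under arbitrary known priors in tabular MDPs. Ye et al. [8] allow interaction with training tasks and bound test-time regret through the number of tasks needed to cover most of the prior.

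The closest structural condition is coverability [9, 10], which asks one measure to dominate the occupancies of *all policies* in the *true* MDP. We constrain one policy per model, evaluated in that model, and the true MDP may have exponential coverability. General frameworks [11, 12, 13] reduce regret to a decoupling or decision-estimation coefficient. Our main technical step, Lemma 10, is a decoupling inequality that uses only the experts' occupancies.

We borrow several tools. The optimistic tempered posterior and its potential argument come from Zhang [14] and Agarwal and Zhang [12]. Our offline estimator combines Maurey's sampling argument with a multiplicative form of Scheffé selection [15]. Chen et al. [16] use tails of density ratios and related tournaments to study pre-training. The coding property of maximum entropy is due to Topsøe [17]. Our lower bounds use the bandit argument of [18], the waiting chain of [19], a counterexample of [14], and randomly labelled states as in [20].

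## 3 Problem Setup

**Decision Model.** States are partitioned into layers $1,\dots,H$. Let $\mathcal X_h$ be the set of state-action pairs in layer $h$, and let $\mathcal X=\bigcup_h\mathcal X_h$. A context $c$ specifies the law $P_c(y\mid x)$ of the outcome $y=(\text{reward},\text{next state})$ at each pair $x$. The initial distribution is common to all contexts. Pairs and outcomes range over countable sets. Rewards are nonnegative and sum to at most $1$ in each episode. We write $V_c(\pi)$ for the value of policy $\pi$ in context $c$.

**Assumption 1 (Finite Model Class).** The learner knows a finite set $\mathcal C$ and, for each $c\in\mathcal C$, the kernel $P_c$ and a Markov expert policy $e_c$. It does not know the context distribution $\mu^\star\in\Delta(\mathcal C)$. Throughout, $L\ge\max\{1,\log|\mathcal C|\}$.

A hidden context $c\sim\mu^\star$ is drawn once. The learner plays policies $\pi^1,\dots,\pi^T$ in it and observes all outcomes. Its regret is
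$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big[V_c(e_c)-V_c(\pi^t)\big].$$
For optimal experts, this is the regret of [1]. Our upper bounds allow any $e_c$, including softmax experts, and compete with that expert. Our lower bounds use optimal experts who break ties uniformly.

**Expert Demonstrations.** Each of $N$ independent demonstrations draws a fresh context from $\mu^\star$ and records the states and actions of one expert episode. Contexts and rewards are not recorded. We write $N=\infty$ when the learner is given the law of a demonstration.

Let $d_c(x)$ be the probability that $e_c$ visits $x$ in context $c$, and let $d_{\rm E}=\sum_c\mu^\star(c)d_c$. Seeing the pair $x$ in a demonstration multiplies the probability of context $c$ by
$$w(c,x)=d_c(x)/d_{\rm E}(x).$$

**Definition 1 (Leakage Profile).** For a demonstration $(x_1,\dots,x_H)$ with context $c$, let
$$\eta(C)=\sum_{h=1}^H\Pr\big(w(c,x_h)>C\big).$$

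For example, let $H=2n$ and $c=(u,\theta)\in\{0,1\}^n\times\{0,1\}^n$. The first $n$ actions descend a binary tree. Leaf $u$ leads to a combination lock with one live state per layer, which pays $1$ for the code $\theta$. Suppose $\mu^\star$ fixes an unknown $u$ and draws $\theta$ uniformly.

Without demonstrations, finding $u$ takes order $2^n$ episodes. Coverability and the number of expert types are both $2^n$, and the cloned policy succeeds with probability $2^{-n}$. Yet $\eta(2)=0$, so Theorem 3(a) gives regret $O(H\sqrt T)$. The bound is unchanged if wrong actions lead to arbitrary context-dependent dynamics.

## 4 Experts-as-Envelopes Framework for Unobserved Heterogeneity

We use the demonstrations in two ways. As in ExPerior, they determine a prior. They also limit how heavily a candidate model may rely on any one pair.

**Definition 2 (Envelope and Clipped Value).** An envelope is a function $m:\mathcal X\to[0,\infty)$ with mass $|m|=\sum_xm(x)\in[1,\infty)$. The clipped value of a context $b$ is
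$$U_b=\mathbb E_{b,e_b}\Big[\Big(\sum_h r_h\Big)\mathbb I\{d_b(x_h)\le m(x_h)\text{ for all }h\}\Big].$$
Its missed mass is $\mathrm{miss}_m(b)=\sum_xd_b(x)\,\mathbb I\{d_b(x)>m(x)\}$.

By a union bound, $U_b\ge V_b(e_b)-\mathrm{miss}_m(b)$.

> **Algorithm 1: Clipped posterior sampling**
>
> **Input:** prior $\mu$, envelope $m$, optimism level $\lambda\in[0,1]$.
>
> For each episode $t=1,\dots,T$:
> 1. Set $\nu_t(b)\propto\mu(b)\,e^{\lambda(t-1)U_b}\prod_{i<t}\prod_{h}P_b(y^i_h\mid x^i_h)^{1/4}$. If all weights vanish, choose $\nu_t$ arbitrarily.
> 2. Sample $b_t\sim\nu_t$, run $e_{b_t}$, and record $\tau_t=(x^t_h,y^t_h)_{h\le H}$.

**Proposition 1 (Regret for a Given Envelope).** *For $\lambda\in(0,1]$ and every true context $c$ with $\mu(c)>0$, the expected regret of Algorithm 1 is at most*
$$\frac{\log(1/\mu(c))}{\lambda}+18\lambda|m|T+T\,\mathrm{miss}_m(c).$$

The proof is in Appendix A.3. The difficulty is that $m$ says nothing about the real occupancy of a sampled policy. We therefore couple the real episode with the episode that the sampled model predicts. Until they separate, the real episode inherits the envelope of the predicted one. They separate at most once, and a symmetrization step uses this to avoid any further factor of $H$.

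**Max-Entropy Prior.** Let $\mathcal P$ be a nonempty closed convex set of priors computed from the demonstrations, and let $\delta=\Pr(\mu^\star\notin\mathcal P)$. One may use the likelihood set of [1] when it is nonempty, or all of $\Delta(\mathcal C)$, for which $\delta=0$. When $N=\infty$, we use the priors that induce the given law. Let $\mu_{\rm ME}$ maximize the Shannon entropy $\mathrm{Ent}$ over $\mathcal P$. From now on, Algorithm 1 uses
$$\mu=\mu_{\rm ME},\qquad \lambda=\min\Big\{1,\sqrt{\mathrm{Ent}(\mu_{\rm ME})/(18|m|T)}\Big\}.$$

**Learning the Envelope.** When $N=\infty$, we take $m=Cd_{\rm E}$. Its mass is $HC$ and its average missed mass is $\eta(C)$.

For finite $N\ge2$, it suffices to dominate $d_{\rm E}$ within a constant factor on most of its mass. Put $k=\lceil16C\log N\rceil$. For each layer $h$, let $\hat p_h$ be the empirical law of $x_h$, and define
$$\mathcal Q_h=\Big\{\tfrac1k\sum_{i=1}^kd_{c_i}\big|_{\mathcal X_h}:c_1,\dots,c_k\in\mathcal C\Big\},\qquad \mathcal B_h=\big\{\{q'>64q\}:q,q'\in\mathcal Q_h\big\}.$$
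We select
$$\hat q_h\in\arg\min_{q\in\mathcal Q_h}\ \max_{B\in\mathcal B_h}\big[\hat p_h(B)-8q(B)\big],\qquad \hat m=512\,C\,\hat q_h\ \text{ on }\mathcal X_h .$$

**Proposition 2 (Learned Envelope).** *For $C\ge1$ and $N\ge2$, we have $|\hat m|=512HC$ and*
$$\mathbb E\sum_c\mu^\star(c)\,\mathrm{miss}_{\hat m}(c)\le33\,\eta(C)+320\,\frac{HCL\log N}{N}.$$

See Appendix A.4 for the proof.

## 5 Learning in General MDPs

**Theorem 3 (Regret from Demonstrations).** *Let Assumption 1 hold and let $C\ge1$.*

*(a) If $N=\infty$, Algorithm 1 with $m=Cd_{\rm E}$ satisfies*
$$\mathrm{Reg}\le9\sqrt{HCT\,\mathrm{Ent}(\mu_{\rm ME})}+T\eta(C).$$

*(b) If $2\le N<\infty$, Algorithm 1 with $m=\hat m$ satisfies*
$$\mathrm{Reg}\le192\,\mathbb E\sqrt{HCT\,\mathrm{Ent}(\mu_{\rm ME})}+33\,T\eta(C)+320\,\frac{THCL\log N}{N}+T\delta .$$

The proof is in Appendix A.5. We always have $\mathrm{Ent}(\mu_{\rm ME})\le L$, and the bound improves when the demonstrations rule out high-entropy priors.

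**Minimax Regret.** The trade-off in Theorem 3 is nearly optimal for every shape of the leakage profile.

**Theorem 4 (Every Leakage Profile).** *Let $H\ge3$, $L\ge2\log(2HT)$, and let $\bar\eta:[12,\infty)\to[0,\infty)$ be nonincreasing. Call a problem admissible if it has horizon $H$, optimal experts, $\log|\mathcal C|\le L$, and $\eta\le\bar\eta$ on $[12,\infty)$. Define*
$$R=\min\Big\{T,\ \inf_{C\ge12}\big[\sqrt{HCTL}+T\bar\eta(C)\big]\Big\}.$$

*(a) With $C$ chosen from $\bar\eta$, Algorithm 1 has regret $O(R)$ on every admissible problem, provided $N=\infty$, or $N\geq2$ and $N/\log N\ge R$.*

*(b) On some admissible problem, every learner has regret at least $R/\big(1400\sqrt{\log(2HT)}\big)$, even if it knows $\mu^\star$.*

For instance, $\bar\eta=0$ gives $R\asymp\min\{T,\sqrt{HTL}\}$. For $\bar\eta(C)=C^{-\alpha}$ and $T\ge HL$, we get $R\asymp T(HL/T)^{\alpha/(2\alpha+1)}$. Thus every exponent of $T$ between $1/2$ and $1$ occurs.

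**Proposition 5 (Number of Demonstrations).** *Let $C\ge1$ and $L\ge\log(2T)$. For every $H$ and finite $N$, there is a class with optimal experts and $\log|\mathcal C|\le L$ such that every learner, for some prior with $\eta(C)=0$, has*
$$\mathrm{Reg}\ge\frac T{32}\min\Big\{1,\frac{CL}{N\log(2T)}\Big\}.$$

Both results are proved in Appendix A.6. Proposition 5 leaves a gap of $H$ and logarithms in the demonstration term.

**Comparison to the Oracle.** Following [1], Oracle-TS is exact posterior sampling with prior $\mu^\star$. The smallest envelope that misses nothing on the support of $\mu^\star$ has mass
$$G=\sum_x\ \max_{c:\,\mu^\star(c)>0}d_c(x).$$
The oracle benefits from this envelope automatically. Demonstrations do not identify it.

**Theorem 6 (Cost of an Unknown Prior).** *Let Assumption 1 hold.*

*(a) Oracle-TS has $\mathrm{Reg}\le6\sqrt{GT\,\mathrm{Ent}(\mu^\star)}$.*

*(b) Given $N=\infty$ and a bound $G_0\ge G$, Algorithm 1 achieves $\mathrm{Reg}\le10\,(G_0HL)^{1/3}T^{2/3}$.*

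*(c) For all integers $1\le\gamma\le T$, there is a class with $H=2$, optimal experts and $|\mathcal C|\le16T$, together with a set of priors that induce the same demonstration law and all have $G\le\gamma+3$. Every learner with $N=\infty$ has $\mathrm{Reg}\ge\gamma^{1/3}T^{2/3}/21$ under one of these priors.*

The proof is in Appendix A.7. For fixed $\gamma$, the oracle has regret $O(\sqrt{T\log T})$ on the problems in (c). No method of fitting a prior to demonstrations can therefore match the oracle in general.

**Regret and Entropy.** Let $\mathcal I=\sum_hI(c;x_h)$, where $I(\cdot\,;\cdot)$ denotes mutual information within a demonstration. In a bandit with unique optimal arms and optimal experts, $\mathcal I$ is the entropy of the optimal action.

**Corollary 7 (Entropy Law).** *Fix $H$ and $I>0$. Let $T\to\infty$ with $2\log T\le L\le T^{o(1)}$ and $N=\infty$. On all problems with $\log|\mathcal C|\le L$ and $\mathcal I\le I$, Algorithm 1 with $C=T/(HL\log^4T)$ has regret at most $(1+o(1))\,IT/\log T$. On some such problem with optimal experts, every learner has regret at least $(1-o(1))\,IT/\log T$.*

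See Appendix A.8 for the proof. Linear dependence on entropy, which [1] observed empirically, is thus asymptotically exact in the worst case over problem sizes. We make no claim about their particular experiments with a fixed number of arms.

**Limits of ExPerior.** Algorithm 1 changes the sampling rule of ExPerior. It also models transitions, whereas the MDP implementation in [1] parameterizes only optimal Q-functions. Neither original choice suffices in our setting.

**Proposition 8.** *The following hold with optimal experts and $N=\infty$.*

*(a) There is a two-armed bandit problem with $|\mathcal C|=2T+2$ and $\eta(2)=0$ on which exact posterior sampling from $\mu_{\rm ME}$ has $\mathrm{Reg}\ge T/(4e)$.*

*(b) For $T\le2^{n-3}$, there is a problem with $H=2n+1$, at most two actions per state, $\eta(4)=0$, and only $2^n$ distinct optimal Q-functions, on which every learner has $\mathrm{Reg}\ge T/4$.*

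The proof is in Appendix A.9. By (b), when transitions depend on the context, $L$ cannot be replaced by the logarithm of the number of optimal Q-functions.

## 6 Conclusion

For finite model classes, the one-step leakage profile determines the worst-case regret of learning from heterogeneous experts, up to the factor in Theorem 4. The upper bound requires nothing of the dynamics away from the experts' own trajectories beyond membership in the class.

Several limitations remain. Our characterization is minimax over problems with a given profile bound, so an individual problem can be easier. The algorithm takes $C$ as an input and enumerates models and their mixtures. The exact dependence on $H$ in the demonstration term is open.

## A Proofs

### A.1 Notation

Logarithms are natural. We write $c$ for the true context and $b,b'$ for candidates. Define
$$g_b(x)=\mathrm{TV}\big(P_b(\cdot\mid x),P_c(\cdot\mid x)\big),\qquad \Lambda_b(\tau)=\prod_h\frac{P_b(y_h\mid x_h)}{P_c(y_h\mid x_h)}.$$
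For $\nu\in\Delta(\mathcal C)$ and independent $b,b'\sim\nu$, let
$$\Gamma(\nu,c)=\mathbb E_{b,b'}\Big[1-\mathbb E_{\tau\sim(c,e_b)}\Lambda_{b'}(\tau)^{1/4}\Big].$$
This measures how well an episode played for one candidate tests another.

A problem can be padded to a longer horizon by adding layers with one state, one action and no reward. These layers have $w=1$.

### A.2 Useful Lemmas

**Lemma 9 ([17]).** *If $\mu^\star\in\mathcal P$, then $\sum_c\mu^\star(c)\log(1/\mu_{\rm ME}(c))\le\mathrm{Ent}(\mu_{\rm ME})$.*

*Proof.* For $u\in(0,1)$, let $\mu_u=(1-u)\mu_{\rm ME}+u\mu^\star\in\mathcal P$. Cross-entropy is at least entropy, so
$$\mathrm{Ent}(\mu_{\rm ME})\ge\mathrm{Ent}(\mu_u)\ge(1-u)\mathrm{Ent}(\mu_{\rm ME})+u\sum_c\mu^\star(c)\log\frac1{\mu_u(c)}.$$
Rearrange, divide by $u$, and let $u\to0$. ∎

**Lemma 10 (Decoupling from Expert Occupancies).** *For every context $c$, envelope $m$ and $\nu\in\Delta(\mathcal C)$,*
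$$\mathbb E_{b\sim\nu}\big[U_b-V_c(e_b)\big]\le\sqrt{24\,|m|\,\Gamma(\nu,c)}.$$

*Proof.* **Step 1: coupling.** Fix $b$. Run $e_b$ in context $c$ (the real run) and in context $b$ (the predicted run) from the same initial state. While the runs agree, use the same action and couple the outcomes maximally. Say that they *separate* at the first step with different outcomes. After that, let them evolve independently.

Let $x_h$ be the real pair at step $h$, and let $E_h$ be the event that the runs have not separated before step $h$. Given both runs up to the actions at step $h$, separation at that step has probability $\mathbb I\{E_h\}g_b(x_h)$. For $x\in\mathcal X_h$, define
$$o_b(x)=\Pr(E_h,\ x_h=x)\,\mathbb I\{d_b(x)\le m(x)\}.$$
On $E_h$ the predicted run is also at $x_h$. Hence $\Pr(E_h,x_h=x)\le d_b(x)$, and so $o_b\le m$.

If the runs never separate, their returns are equal. If they separate at a pair with $d_b>m$, the clipped predicted return is zero. In the remaining case, it exceeds the real return by at most $1$. Therefore
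$$U_b-V_c(e_b)\le\sum_xo_b(x)g_b(x).\tag{1}$$

**Step 2: symmetrization.** For $u,v\in[0,1]$,
$$uv\le\min\{u^2,v\}+\min\{v^2,u\}.$$
Indeed, if $u\ge v$, then both $u^2$ and $v$ are at least $uv$, and the other case is symmetric.

Let $F(x)=\mathbb E_b[o_b(x)g_b(x)]$. By symmetry in $b,b'$ and the bound $o_{b'}\le m$, at each $x$ we have
$$F^2=\mathbb E_{b,b'}[o_bo_{b'}g_bg_{b'}]\le2m\,\mathbb E_{b,b'}\big[o_b\min\{g_{b'}^2,g_b\}\big].$$
Taking square roots, summing over $x$, and applying Cauchy–Schwarz gives
$$\Big(\sum_xF(x)\Big)^2\le2|m|\ \mathbb E_{b,b'}\sum_xo_b(x)\min\{g_{b'}(x)^2,g_b(x)\}.\tag{2}$$

**Step 3: stopping.** Fix $b,b'$ and use the coupling for $b$. Let $Z=\sum_hg_{b'}(x_h)^2$. Let $\sigma$ be the first step at which the partial sum exceeds $1$, with $\sigma=H+1$ if there is none. Bound the minimum by its first argument before $\sigma$, and by its second from $\sigma$ on:
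$$\sum_xo_b\min\{g_{b'}^2,g_b\}\le\mathbb E\sum_{h<\sigma}g_{b'}(x_h)^2+\sum_{h=1}^H\mathbb E\big[\mathbb I\{\sigma\le h\}\mathbb I\{E_h\}g_b(x_h)\big].$$
The first term is at most $\mathbb E\min\{1,Z\}$.

The event $\{\sigma\le h\}$ is determined before the outcome at step $h$. So the second term equals $\sum_h\Pr(\sigma\le h,\text{ separation at }h)$. The runs separate at most once, so this is at most $\Pr(Z>1)$. Thus
$$\sum_xo_b\min\{g_{b'}^2,g_b\}\le2\,\mathbb E\min\{1,Z\}.\tag{3}$$

**Step 4: likelihood.** Le Cam's inequality $\sum_y\sqrt{p(y)q(y)}\le\sqrt{1-\mathrm{TV}(p,q)^2}$ gives
$$\sum_y\sqrt{P_{b'}(y\mid x)P_c(y\mid x)}\le e^{-g_{b'}(x)^2/2}.$$
Conditioning step by step along the real run yields $\mathbb E[\Lambda_{b'}^{1/2}e^{Z/2}]\le1$. By Cauchy–Schwarz and the bound $1-e^{-z/2}\ge\min\{1,z\}/3$,
$$\mathbb E\Lambda_{b'}^{1/4}\le\sqrt{\mathbb Ee^{-Z/2}}\le1-\tfrac16\mathbb E\min\{1,Z\}.\tag{4}$$
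Inequalities (2)–(4) give $(\sum_xF(x))^2\le24|m|\Gamma(\nu,c)$. Averaging (1) over $b$ completes the proof. ∎

**Lemma 11 (Guessing).** *Suppose a state $s$ is reached with probability $p$ in each episode, whatever the policy. Suppose exactly one action pays at $s$. Let this action be uniform on a set of $K$ actions and independent of the demonstrations and of the rest of the model. Then, for $t\le T$, an action drawn from $\pi^t(\cdot\mid s)$ is the paying one with probability at most $(1+p(T-1))/K$.*

*Proof.* Run the learner with all rewards at $s$ set to zero. This run is independent of the paying action, and agrees with the real run until that action is tried at $s$. The actions tried at $s$ before episode $t$, together with the draw from $\pi^t(\cdot\mid s)$, number at most $1+p(T-1)$ in expectation. ∎

### A.3 Regret for a Given Envelope

*Proof of Proposition 1.* Let $\Delta_b=U_b-U_c\in[-1,1]$, $\bar\Delta_t=\mathbb E_{b\sim\nu_t}\Delta_b$ and $\Gamma_t=\Gamma(\nu_t,c)$. Define
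$$\Phi_t=\sum_b\mu(b)e^{\lambda(t-1)\Delta_b}\prod_{i<t}\Lambda_b(\tau_i)^{1/4}.$$
Then $\Phi_1=1$, $\Phi_t\ge\mu(c)$, and
$$\Phi_{t+1}/\Phi_t=\mathbb E_{b'\sim\nu_t}\big[e^{\lambda\Delta_{b'}}\Lambda_{b'}(\tau_t)^{1/4}\big].$$

Let $\mathbb E_t$ condition on the history before episode $t$. The quantity $j(b')=1-\mathbb E_t\Lambda_{b'}(\tau_t)^{1/4}$ lies in $[0,1]$ and has mean $\Gamma_t$ under $\nu_t$. We use $\log z\le z-1$, and $e^{-1}\le e^u\le1+u+u^2$ for $|u|\le1$, to get
$$\mathbb E_t\log\frac{\Phi_{t+1}}{\Phi_t}\le\mathbb E_{b'}\big[e^{\lambda\Delta_{b'}}(1-j(b'))\big]-1\le\lambda\bar\Delta_t+\lambda^2-\Gamma_t/e .$$
Summing over $t$ and dividing by $\lambda$,
$$\mathbb E\sum_t\Big(\frac{\Gamma_t}{e\lambda}-\bar\Delta_t\Big)\le\frac{\log(1/\mu(c))}\lambda+\lambda T.\tag{5}$$

By Lemma 10 and the AM–GM inequality, the conditional regret in episode $t$ is at most
$$\mathrm{miss}_m(c)-\bar\Delta_t+\sqrt{24|m|\Gamma_t}\le\mathrm{miss}_m(c)-\bar\Delta_t+\frac{\Gamma_t}{e\lambda}+6e\lambda|m|.$$
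Sum over $t$, apply (5), and use $1+6e|m|\le18|m|$. ∎

### A.4 Learned Envelope

*Proof of Proposition 2.* The mass is $512HC$ because each $\hat q_h$ is a probability distribution. Fix a layer and drop its index from $\hat p,\hat q,\mathcal Q,\mathcal B$. Let $p$ be $d_{\rm E}$ restricted to this layer, and let $\eta_h=\Pr(w(c,x_h)>C)$.

**Step 1: a good candidate exists.** Define
$$D(q)=\sum_x(p(x)-4q(x))_++\sum_x(q(x)-2p(x))_+.$$
Draw $c_1,\dots,c_k$ independently from $\mu^\star$, and let $q=\frac1k\sum_id_{c_i}$. Then $q=0$ wherever $p=0$. Elsewhere, write $q/p=S+W$, where $S$ averages the terms $w(c_i,x)\mathbb I\{w(c_i,x)\le C\}$ and $W$ averages the remainders. With $s(x)=\mathbb ES(x)\le1$, we have
$$\sum_xp(x)(1-s(x))=\sum_xp(x)\,\mathbb EW(x)=\eta_h.$$
In particular, $p\{s<1/2\}\le2\eta_h$.

Where $s\ge1/2$, the Chernoff bound for variables in $[0,C]$ gives $\Pr(S<1/4)\le e^{-k/(16C)}\le1/N$. So the first sum in $D(q)$ has mean at most $2\eta_h+1/N$.

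Next, put $a=k/C\ge1$. Then $\mathbb Ee^{aS}\le e^{(e-1)a}$, and hence
$$\mathbb E(S-2)_+\le\mathbb Ee^{a(S-2)}\le e^{-(3-e)a}\le1/N.$$
Since $(S+W-2)_+\le W+(S-2)_+$, the second sum has mean at most $\eta_h+1/N$. Therefore some fixed $q^\star\in\mathcal Q$ satisfies
$$D:=D(q^\star)\le3\eta_h+2/N.$$

**Step 2: deviations.** Let
$$\xi_1=\max_{B\in\mathcal B}[\hat p(B)-2p(B)],\qquad\xi_2=\max_{B\in\mathcal B}[p(B)-2\hat p(B)].$$
The binomial bound $\mathbb Ee^{uN\hat p(B)}\le\exp(Np(B)(e^u-1))$ at $u=\pm1$ gives
$$\mathbb Ee^{N(\hat p(B)-2p(B))}\le1,\qquad\mathbb Ee^{N(p(B)/2-\hat p(B))}\le1.$$
Since $\log|\mathcal B|\le2kL$, Jensen's inequality yields $\mathbb E\xi_1\le2kL/N$ and $\mathbb E\xi_2\le4kL/N$.

**Step 3: selection.** The selection objective at $q^\star$ is at most $2D+\xi_1$, so the same holds at $\hat q$. Let $B=\{q^\star>64\hat q\}\in\mathcal B$. Then
$$\hat q(B)\le q^\star(B)/64\le(2p(B)+D)/64.$$
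It follows that
$$p(B)\le2\hat p(B)+\xi_2\le16\hat q(B)+4D+2\xi_1+\xi_2\le\tfrac12p(B)+\tfrac{17}4D+2\xi_1+\xi_2 .$$
Also, $p\{p>8q^\star\}\le2D$. Outside these two sets, $p\le512\hat q$. Thus
$$p\{p>512\hat q\}\le\tfrac{21}2D+4\xi_1+2\xi_2.$$

If $d_c(x)>512C\hat q(x)$, then either $w(c,x)>C$ or $p(x)>512\hat q(x)$. So this layer contributes at most $33\eta_h+(21+16kL)/N$ to the expected missed mass. Finally, $k\le18C\log N$ and $21\le31CL\log N$. Sum over the layers. ∎

### A.5 Regret from Demonstrations

*Proof of Theorem 3.* Condition on the demonstrations, which are independent of the online context. Suppose $\mu^\star\in\mathcal P$. Average Proposition 1 over $c\sim\mu^\star$ and apply Lemma 9. With our choice of $\lambda$, the conditional regret is at most
$$2\sqrt{18|m|T\,\mathrm{Ent}(\mu_{\rm ME})}+T\sum_c\mu^\star(c)\,\mathrm{miss}_m(c).$$

This also holds in the two boundary cases. If $\lambda=1$, the expression exceeds $T$. If $\lambda=0$, Lemma 9 shows that $\mu_{\rm ME}=\mu^\star$ is a point mass, so the regret is zero.

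When $\mu^\star\notin\mathcal P$, bound the regret by $T$. Substituting $m=Cd_{\rm E}$ gives (a), and Proposition 2 gives (b). ∎

### A.6 Minimax Regret

*Proof of Theorem 4.* Write $f(C)=\sqrt{HCTL}$.

**Part (a).** We may assume $R<T$. Choose $C$ with $f(C)+T\bar\eta(C)\le2R$ and apply Theorem 3. For finite $N$, take $\mathcal P=\Delta(\mathcal C)$. The demonstration term is then $320f(C)^2\log (N)/N=O(R)$.

**Part (b): construction.** Fix $C\ge12$, $\varepsilon\in(0,1]$ and an integer $n\ge1$. Put $K=\lfloor C/(6\varepsilon)\rfloor\ge2$ and $A=(H-2)K$.

Layer 1 has one state with one action. Each later layer has a sink with one action. For each room $i\in[n]$, it also has a corridor state with actions *wait* and *exit*, and a bandit state with $K$ arms.

A *regular* context is indexed by $\theta\in[A]^n$ and behaves as follows.

- The first transition enters each room's corridor with probability $\varepsilon/n$, and otherwise enters the sink.
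- Waiting leads to that room's next corridor state. Exiting leads to its next bandit state. All other pairs lead to the next sink.
- Room $i$ has $A$ reachable arms, in layers $3,\dots,H$. Arm $\theta_i$ pays $\mathrm{Bernoulli}(1/2+\Delta)$, and the others pay $\mathrm{Bernoulli}(1/2)$. Nothing else pays.

There is also one *idle* context with zero rewards, whose expert therefore acts uniformly. Each of its transitions goes to the sink, a uniform corridor state, or a uniform bandit state, with probability $1/3$ each. Let $\mu^\star$ put mass $1/2$ on the idle context and spread the rest uniformly.

**Leakage.** The idle context has $w\le2$. It also ensures that $d_{\rm E}$ is at least $1/6$ on sinks, $1/(12n)$ on corridor pairs, and $1/(6nK)$ on arms. A regular expert therefore has $w\le12$ except when pulling its arm, where $w\le6\varepsilon K\le C$. That pull occurs with probability $\varepsilon$. Hence
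$$\eta\le\varepsilon\ \text{ on }[12,C),\qquad\eta=0\ \text{ on }[C,\infty).\tag{6}$$

**Regret.** The prior is fixed, so the demonstrations are independent of the online context. Let $v=\varepsilon T/n$ and $\Delta=\min\{1/4,\sqrt{A/v}/8\}$.

Fix a room $i$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the interaction when $\theta_i=j$. Let $\mathbb P_0$ be its law when all arms in room $i$ have mean $1/2$. If $N_j$ counts pulls of arm $j$ in this room, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\,\mathbb E_0N_j,\qquad\sum_j\mathbb E_0N_j\le v.$$

Let $\phi_j\in[0,1]$ be the average over $t$ of the probability that $\pi^t$ pulls arm $j$ given that it enters the room. Then $\sum_j\phi_j\le1$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_j\mathbb E_j\phi_j\le\frac1A+\sqrt{2\Delta^2v/A}\le\frac34 .$$
So each room contributes at least $v\Delta/4$ to the regret, averaged over regular contexts. The idle context contributes zero. Since $A\varepsilon\ge HC/36$,
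$$\mathrm{Reg}\ge\varepsilon T\Delta/8\ge\tfrac1{384}\min\big\{\varepsilon T,\sqrt{nHCT}\big\}.\tag{7}$$

**Parameters.** Let $\ell=\log(2HT)$ and $n=\lfloor L/\ell\rfloor-1\ge L/(3\ell)$.

If $f(12)\ge R/2$, take $C=12$ and $\varepsilon=1$. Then $A\le2H$.

Otherwise, choose $C>12$ with $f(C)=R/2$, and take $\varepsilon=R/(2T)$. The definition of $R$ gives $\varepsilon\le\bar\eta(C)$. Moreover, $A\le HC/(6\varepsilon)=f(C)/(6L)\le T$.

In both cases, $\log(A^n+1)\le(n+1)\ell\le L$. By (6) and the monotonicity of $\bar\eta$, the problem is admissible. Both $\varepsilon T$ and $f(C)$ are at least $R/2$. Thus (7) gives $\mathrm{Reg}\ge R/(768\sqrt{3\ell})$, which proves (b). ∎

*Proof of Proposition 5.* By padding, take $H=1$. Let
$$k=\lfloor C\rfloor,\qquad n=\lfloor L/\log(2T)\rfloor,\qquad \zeta=\min\{1/n,\ k/(2N)\}.$$
There are $n$ states, each with initial probability $\zeta$ and $2T$ actions. Any remaining probability goes to a state with one action. A context $\theta\in[2T]^n$ pays $1$ for action $\theta_s$ in state $s$, and zero otherwise.

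Draw $\theta^1,\dots,\theta^k$ independently and uniformly. Let $\mu^\star$ choose one of these $k$ types uniformly. Then $w\le k\le C$.

Fix the online type $j$ and a state $s$. With probability $(1-\zeta/k)^N\ge1/2$, no demonstration of type $j$ visits $s$. On this event, $\theta^j_s$ is uniform and independent of the demonstrations and of the other coordinates. By Lemma 11, each policy misses it with probability at least $1/2$.

The average regret is therefore at least $Tn\zeta/4$, and some fixed prior attains this bound. Now use $k\ge C/2$ and $n\ge L/(2\log(2T))$. ∎

### A.7 Cost of an Unknown Prior

*Proof of Theorem 6.* **Part (a).** Take $m=\max_{c:\mu^\star(c)>0}d_c$, so that $U_b=V_b(e_b)$ on the support of $\mu^\star$. Given the history, $c$ and the sampled context $b$ are independent draws from the posterior $\nu_t$. By Lemma 10 and Jensen's inequality, the conditional regret is
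$$\mathbb E_{c,b}[V_b(e_b)-V_c(e_b)]\le\sqrt{24G\,\mathbb E_c\Gamma(\nu_t,c)}.$$

Fix $b$. Let $p_c$ be the law of an episode of $e_b$ in context $c$, and let $\bar p=\mathbb E_cp_c$. For $u\ge0$,
$$\tfrac34+\tfrac14u^4-u=\tfrac14(u-1)^2(u^2+2u+3)\le\tfrac34(1-u^2)^2.$$
Hence $1-\sum_\tau p_c^{3/4}p_{b'}^{1/4}\le\frac34\|\sqrt{p_c}-\sqrt{p_{b'}}\|_2^2$. Since $c$ and $b'$ are independent with the same law,
$$\mathbb E_{c,b'}\|\sqrt{p_c}-\sqrt{p_{b'}}\|_2^2\le2\,\mathbb E_c\|\sqrt{p_c}-\sqrt{\bar p}\|_2^2\le2\,\mathbb E_c\mathrm{KL}(p_c\|\bar p).$$

Averaging over $b$ gives $\mathbb E_c\Gamma(\nu_t,c)\le\frac32I_t$, where $I_t$ is the mutual information between $c$ and $(b_t,\tau_t)$ given the history. The chain rule gives $\mathbb E\sum_tI_t\le\mathrm{Ent}(\mu^\star)$. Apply Cauchy–Schwarz to $\mathbb E\sum_t6\sqrt{GI_t}$.

**Part (b).** With the same $m$, any pair with $w(c,x)>C$ for some $c$ in the support satisfies $d_{\rm E}(x)<m(x)/C$. Therefore $\eta(C)\le G/C$. Apply Theorem 3(a) with $C=(G_0^2T/(HL))^{1/3}$. If this value is below $1$, the claimed bound exceeds $T$ and holds trivially.

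**Part (c).** Let $J=\lceil(2T/\gamma)^{1/3}\rceil\ge2$ and $K=\gamma J^2$. The initial state has one action, which leads either to a sink or to a state $s$ with $K$ arms. Split the arms into $J$ blocks of size $\gamma J$. There are two kinds of context.

- The *narrow* context $i\in[K]$ reaches $s$ with probability $1/J$. Arm $i$ pays $1$, and nothing else pays.
- The *broad* context $j\in[J]$ reaches $s$ with probability $1-1/J$. The arms outside block $j$ pay $1$, and nothing else pays.

The class has $K+J\le\gamma J^3\le16T$ members. Let $\mu_j$ put mass $1/2$ on broad context $j$, and spread the rest uniformly over the narrow contexts in block $j$.

Under $\mu_j$, an arm inside block $j$ is demonstrated with probability $\frac12\cdot\frac1J\cdot\frac1{\gamma J}=\frac1{2K}$. An arm outside it is demonstrated with probability $\frac12\cdot\frac{1-1/J}{K-\gamma J}=\frac1{2K}$. So all the priors induce the same law.

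Block $j$ contributes $\gamma$ to $G$. The other arms, the sink and the initial pair contribute at most $3$ together.

Now draw $j$ uniformly. With probability $1/2$ the online context is narrow. Its paying arm is then uniform on $[K]$ and independent of the demonstrations. By Lemma 11, each policy selects it with probability at most $(1+T/J)/K\le3/4$. The average regret is at least $T/(8J)$. Since $J\le2(2T/\gamma)^{1/3}$, this is at least $\gamma^{1/3}T^{2/3}/21$. ∎

### A.8 Entropy Law

*Proof of Corollary 7.* Let $\varphi(u)=u\log u-u+1\ge0$. Since $\mathbb E_{c\sim\mu^\star}w(c,x)=1$,
$$\mathcal I=\sum_xd_{\rm E}(x)\,\mathbb E_{c\sim\mu^\star}\varphi(w(c,x)).$$
For $u>C>e$, we have $\varphi(u)\ge u(\log C-1)$. Thus $\eta(C)\le I/(\log C-1)$. Our choice of $C$ has $\log C=(1-o(1))\log T$, so Theorem 3(a) gives
$$\mathrm{Reg}\le\frac{9T}{\log^2T}+(1+o(1))\frac{IT}{\log T}.$$

For the lower bound, take a bandit with arms $0,\dots,K$, where $K=\lceil T\log T\rceil$, and pad it to horizon $H$. The context is the unique arm that pays $1$. For large $T$, we have $\log(K+1)\le L$.

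Give arm $0$ prior mass $1-\varepsilon$ and every other arm mass $\varepsilon/K$. Then $\mathcal I=h_2(\varepsilon)+\varepsilon\log K$, where $h_2$ is the binary entropy. Choose $\varepsilon$ so that $\mathcal I=I$. Since $\varepsilon\le I/\log K\to0$, we get $\varepsilon=(1-o(1))I/\log T$. Conditioning on a nonzero context and applying Lemma 11 gives $\mathrm{Reg}\ge\varepsilon T(1-T/K)$. ∎

### A.9 Limits of ExPerior

*Proof of Proposition 8.* **Part (a).** Let $\mathcal C$ consist of the deterministic reward vectors $(1/2,z)$ and $(z,1/2)$, for
$$z\in\{1\}\cup\{j/(2T):0\le j<T\}.$$
Let $\mu^\star$ be uniform on $(1/2,1)$ and $(1,1/2)$, so that $w\le2$. By symmetry, the uniform prior on $\mathcal C$ induces the same demonstration law. It is therefore $\mu_{\rm ME}$.

Suppose the truth is $(1/2,1)$; the other case is symmetric. The first pull is arm 1 with probability $1/2$. The posterior is then uniform on the $T+1$ vectors $(1/2,z)$, and further pulls of arm 1 do not change it. Arm 2 is never pulled with probability at least $\frac12(1-\frac1{T+1})^{T}\ge\frac1{2e}$. On this event, the regret is $T/2$.

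**Part (b): construction.** Let $M=16nT^2$ and $\zeta=1/(16nT)$. Layer 1 has one state, which is *good*. Each of the layers $2,\dots,n+1$ has $2M$ states. A context consists of a code $\theta\in\{0,1\}^n$ and a choice of $M$ good states in each of these layers. The other states are *bad*. The prior is uniform.

At a step $h\le n$, playing $\theta_h$ in a good state leads to a uniform good state. Every other pair leads to a uniform bad state. In any state of layer $h$, action $\theta_h$ pays a bonus of $1/(2n)$ with probability $\zeta$.

States in layer $n+1$ have one action. Good states lead to a chain that pays $1/2$ at the last step. Bad states lead to the root of a binary tree of depth $n$, where only the action sequence $\theta$ pays $1/2$.

Good and bad states in a layer have equal optimal values. So the optimal Q-function depends only on $\theta$. The bonus makes the expert play $\theta$ and stay in good states, which gives $w\le4$.

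**Regret.** Consider a null environment that draws the states of layers $2,\dots,n+1$ uniformly without replacement, always enters the tree, and never pays. A run in this environment is independent of $\theta$.

In the real environment, given $\theta$ and the past, the labels of the unvisited states in a layer are exchangeable. A newly visited state is therefore uniform among the unvisited ones. So the two runs can be coupled until one of the following occurs:

- A state in layers $2,\dots,n+1$ repeats. This has probability at most $nT^2/M=1/16$.
- A bonus is paid. This has probability at most $nT\zeta=1/16$.
- The learner plays the whole code $\theta$ in the first $n$ steps or in the tree. In the null run, this has probability at most $2T2^{-n}\le1/4$.

With probability at least $5/8$, the learner thus never receives the final reward. Its expected bonuses are at most the expert's. Hence $\mathrm{Reg}\ge5T/16\ge T/4$. ∎
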